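# The Price of Shared References: Optimal Agreement of Nonnegative Cross-View Kernels on High-Dimensional Gaussian Views

Claude

*Autonomous unpublished manuscript*

## Abstract

DiFuMVC compares heterogeneous views by describing each of them relative to the same reference objects. We determine how far this cross-view kernel can be improved for two jointly Gaussian views with identity covariances, dimensions at least $d$, and unknown relative orientation. Consider any nonnegative features of norm at most one, computed separately in each view from a shared pool of any size. Suppose unrelated objects have mean similarity at most $\sigma$, where $\sigma\to0$ and $\log(1/\sigma)=o(d)$. We prove that the two views of a new object then have mean similarity at most $\sigma^{(1-\alpha)/(1+\alpha)-o(1)}$, where $\alpha$ is the linear centered kernel alignment (CKA) of the views. DiFuMVC's features with angular distance attain this exponent, and $o(d)$ bits of calibration cannot improve it. The main tool is an inequality of independent interest: rotation invariance asymptotically doubles the Gaussian log-Sobolev constant for densities on $n\times d$ matrices whose logarithm is $o(\sqrt d)$-Lipschitz, uniformly in $n$.

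## 1 Introduction

Multi-view clustering must compare observations that lie in different spaces. The views agree on which object is which, but they have no common coordinate frame. A cross-view kernel must turn the first kind of knowledge into a substitute for the second.

DiFuMVC (Anonymous, 2027) does so by sampling $\psi$ reference objects. Each view records the nearest reference in its own metric, subject to a radius gate, and the experiment is repeated $R$ times. That paper proves that the resulting kernel is positive semidefinite and bounds its estimation error. These guarantees take the size of the population affinities as given. Yet the construction discards almost every distance it measures, so a better design might have much larger affinities. This raises the question: *how well can any shared-reference kernel recognize an object across views while keeping unrelated objects dissimilar?*

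The classical bound on such agreement depends on the largest canonical correlation. It says nothing once the views share a single coordinate exactly. For isotropic Gaussian views of unknown orientation, we show that the answer depends instead on the *mean squared* canonical correlation $\alpha$. If two $d$-dimensional views share half their coordinates, known orientation gives agreement $1$ with $\psi$ equally likely cells. Unknown orientation gives only $\psi^{-1/3+o(1)}$ when $\psi\to\infty$ and $\log\psi=o(d)$, however many objects are shared.

The proof has three stages. **(I) Entropy within a view** shows that rotation invariance nearly doubles the log-Sobolev constant. **(II) Correlation across views** turns this into a hypercontractive inequality governed by $\alpha$. **(III) From sets to kernels** transfers that inequality to nonnegative features of any dimension.

Our contributions are:

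- We prove log-Sobolev and hypercontractive inequalities for invariant functions of Gaussian matrices, under a bound on the gradient or range of their logarithm. The errors do not depend on the number of rows (Theorems 1 and 2).
- In the Gaussian model, for $\sigma\to0$ with $\log(1/\sigma)=o(d)$, we find the optimal agreement exponent of nonnegative norm-bounded features. DiFuMVC with angular distance attains it (Theorems 3 and 4).
- In the same regime, we find the exponent of the reference budget for a two-candidate ranking test, and show that a better agreement exponent requires $\Omega(d)$ bits of calibration (Corollaries 2 and 3).

## 2 Related Work

We group earlier work by features, agreement bounds, and functional inequalities.

**Shared references.** DiFuMVC builds on isolation kernels (Ting et al., 2018). Relative representations (Moschella et al., 2023; Svendsen et al., 2026) and ASIF (Norelli et al., 2023) also describe points through paired anchors. Unknown orthogonal maps appear in Gaussian database matching (arXiv:2612.35029), where one decoder sees all views and seeks their correspondence. Here the pool correspondence is known and each view is encoded alone.

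**Agreement without communication.** Bogdanov & Mossel (2011) determine the optimal agreement exponent for noisy bit strings, and Canonne et al. (2017) study communication with imperfectly shared randomness. For Gaussians with largest canonical correlation $\rho$, Nelson (1973) gives $\mathbb Efg\le\|f\|_{1+\rho}\|g\|_{1+\rho}$. The Bogdanov–Mossel argument then gives the exponent $(1-\rho)/(1+\rho)$ for hash functions. This is the best earlier exponent we know for unrestricted pools. We follow their plan of hypercontractivity for the converse and unique covering for the construction. Table 1 shows the improvement.

**Gaussian functional inequalities.** We use the Bakry–Émery method (Bakry et al., 2014) and the argument of Gross (1975). Fathi et al. (2016) improve the log-Sobolev constant by applying an *assumed* Poincaré inequality to the gradient of the log-density. We borrow that idea and derive the needed inequality from symmetry. Eldan et al. (2020) obtain improvements under covariance conditions, and Barthe & Cordero-Erausquin (2013) use symmetry to improve variance bounds. Symmetry alone does not improve the log-Sobolev constant, as the Laguerre example of Korzeniowski & Stroock (1985) shows. Bailly et al. (2026) prove a Wishart log-Sobolev inequality by tensorization. Finally, an $n\times n$ Gram matrix is close to Gaussian in total variation only for $d\gg n^3$ (Bubeck et al., 2016), so that approximation cannot handle large pools.

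*Table 1: Exponents in bounds of the form $\sigma^{\text{exponent}-o(1)}$. Larger is stronger, and $\alpha\le\rho^2$ always.*

| Bound | Conditions on Gaussian views | Exponent | Half the coordinates shared |
|---|---|---|---|
| Nelson; Bogdanov–Mossel | orientation may be known | $\frac{1-\rho}{1+\rho}$ | $0$ |
| This paper (tight) | orientation unknown, $\log\frac1\sigma=o(d)$ | $\frac{1-\alpha}{1+\alpha}$ | $1/3$ |

## 3 The Limit of Shared-Reference Kernels

### 3.1 Problem Setting and Objective

An object is a centered Gaussian pair $(x^{(1)},x^{(2)})\in\mathbb R^{d_1}\times\mathbb R^{d_2}$ with identity marginal covariances and cross-covariance $C$, so $\|C\|_{\rm op}\le1$. Let $d=\min(d_1,d_2)\ge2$ and
$$\alpha=\frac{\|C\|_F^2}{\sqrt{d_1d_2}},\qquad \beta(\alpha)=\frac{1-\alpha}{1+\alpha}.$$
The number $\alpha\in[0,1]$ is the population linear CKA (Kornblith et al., 2019). We abbreviate $\beta(\alpha)$ to $\beta$. Logarithms are natural, and $|\cdot|$ is the Euclidean norm of a vector, matrix, or tensor.

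The views share a seed $\omega$ and a row-aligned pool $(Z^{(1)},Z^{(2)})$ of $m$ independent objects. A **scheme** is a pair of measurable maps $\Psi_v(x;Z^{(v)},\omega)$ into finite or infinite sequences, with
$$\Psi_v\ge0\ \text{ coordinatewise},\qquad |\Psi_v|\le1.$$
DiFuMVC's features have both properties. Schemes also include soft assignments and nonnegative encoders trained within each view.

For a new independent object $x$, let $\mu_v=\mathbb E[\Psi_v(x^{(v)})\mid Z^{(v)},\omega]$ be the kernel mean embedding (KME) of view $v$. Define
$$\text{background}=\max_v\mathbb E|\mu_v|^2,\qquad \mathcal A(C)=\mathbb E\langle\Psi_1(x^{(1)}),\Psi_2(x^{(2)})\rangle .$$
The background is the mean within-view similarity of two independent objects. The **agreement** $\mathcal A$ is the mean cross-view similarity of one object.

Agreement is also a mean fusion edge in DiFuMVC's sense. If the two views are independent given a latent component, then $\mathcal A$ is the expected affinity of $x^{(1)}$ to the view-2 KME of its own component.

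Unknown orientation means that we evaluate
$$\overline{\mathcal A}=\mathbb E\,\mathcal A(O_1^\top CO_2)$$
for independent Haar orthogonal matrices $O_1,O_2$. A scheme may know the singular values of $C$. If it uses only within-view distances, angles, or inner products, then $\mathcal A(C)=\overline{\mathcal A}$. Our objective is the largest $\overline{\mathcal A}$ at a given background.

### 3.2 Stage I: Entropy within a view

Give $\mathbb R^{n\times D}$, $D\ge2$, the standard Gaussian measure, and write $x_1,\dots,x_n$ for the rows. A function is *invariant* if applying one orthogonal matrix to all rows leaves it unchanged. It is *regular* if it is smooth, lies between two positive constants, and has bounded derivatives of each order. Put
$$\operatorname{Ent}(w)=\mathbb E\,w\log\frac{w}{\mathbb Ew},\qquad I(w)=\mathbb E\,w|\nabla\log w|^2.$$
Gross's inequality is $2\operatorname{Ent}(w)\le I(w)$.

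**Lemma 1 (Equivariant Poincaré inequality).** *Let $w$ be regular. Let $u:\mathbb R^{n\times D}\to\mathbb R^D$ be smooth and bounded, with bounded derivatives, and suppose $u(Ox_1,\dots,Ox_n)=Ou(x_1,\dots,x_n)$ for all orthogonal $O$. Then*
$$\mathbb E\,w|u|^2\le\mathbb E\,w|\nabla u|^2+\frac{1}{\sqrt{D-1}}\,\mathbb E\,|\nabla w|\,|u|\,|\nabla u|.$$

*Proof.* Differentiating along rotations of the coordinate plane $(a,b)$, $a\ne b$, gives
$$\sum_i(x_{ia}\partial_{ib}-x_{ib}\partial_{ia})u_b=u_a.$$
The left side vanishes for $a=b$. Multiply by $wu_a$, sum over $a,b$, and use $\mathbb E\,x_{ia}F=\mathbb E\,\partial_{ia}F$. The second derivatives of $u$ cancel, leaving
$$(D-1)\,\mathbb E\,w|u|^2=\sum_{i,a,b}\mathbb E\big[\partial_{ia}(wu_a)\,\partial_{ib}u_b-\partial_{ib}(wu_a)\,\partial_{ia}u_b\big].$$
Set $(G_i)_{ab}=\partial_{ib}u_a$ and $y_i=\nabla_{x_i}w$. The right side equals
$$\sum_i\mathbb E\Big[w\big((\operatorname{tr}G_i)^2-\operatorname{tr}(G_i^2)\big)+\big\langle G_i,\ \langle y_i,u\rangle\mathrm{Id}-y_iu^\top\big\rangle\Big].$$
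If $G^0$ is the traceless part of $G$, then
$$(\operatorname{tr}G)^2-\operatorname{tr}(G^2)\le\tfrac{D-1}{D}(\operatorname{tr}G)^2+|G^0|^2\le(D-1)|G|^2.$$
Also,
$$|\langle y,u\rangle\mathrm{Id}-yu^\top|^2=(D-2)\langle y,u\rangle^2+|y|^2|u|^2\le(D-1)|y|^2|u|^2.$$
Apply Cauchy–Schwarz, including over $i$, and divide by $D-1$. □

**Theorem 1 (Invariant log-Sobolev inequality).** *For every $n\ge1$ and $D\ge2$, each regular invariant $w$ with $|\nabla\log w|\le\epsilon\sqrt{D-1}$ everywhere satisfies*
$$(4-2\epsilon)\operatorname{Ent}(w)\le I(w).$$

*Proof.* We may assume $\epsilon<2$. Let $J(w)=\mathbb E\,w|\nabla^2\log w|^2$. Each field $u=\nabla_{x_j}\log w$ satisfies Lemma 1. Summing over $j$ and using Cauchy–Schwarz gives $I\le J+\epsilon\sqrt{IJ}$. Considering $J\ge I$ and $J<I$ separately yields
$$J\ge(1-\epsilon)I.\tag{1}$$
Let $P_tw(X)=\mathbb E\,w(e^{-t}X+\sqrt{1-e^{-2t}}\,W)$, with $W$ standard Gaussian. This semigroup preserves regularity and invariance. It preserves the gradient hypothesis because $|\nabla P_tw|\le P_t|\nabla w|$. The standard identities (Bakry et al., 2014, Chapter 5) are
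$$\frac{d}{dt}I(P_tw)=-2I(P_tw)-2J(P_tw),\qquad\operatorname{Ent}(w)=\int_0^\infty I(P_tw)\,dt.$$
By (1), $I(P_tw)\le e^{-(4-2\epsilon)t}I(w)$. Integrate over $t$. □

The constant $4$ is optimal, as small perturbations of $w=1$ by smooth truncations of $|x_1|^2$ show.

Write $f_j$ for the degree-$j$ Hermite component of $f$. Invariant functions are even, so their odd components vanish.

**Corollary 1 (Hermite weights).** *Let $f$ be measurable and invariant with values in $[e^{-L},1]$, and let $\delta\ge\sqrt{2L/(D-1)}$. For $0<r\le1$,*
$$\sum_{k\ge0}r^k\|f_{2k}\|_2^2\le\|f\|_{1+e^{2\pi\delta}r}^2 .$$

Appendix B gives the proof. Nelson's inequality would require the norm of order $1+\sqrt r$.

### 3.3 Stage II: Correlation across views

Stage I concerns isotropic noise. The next proposition shows that, on invariant functions of moderate degree, an arbitrary $C$ acts no more strongly than isotropic noise with nearly the same CKA.

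**Proposition 1 (Invariant tensors).** *Let $A\in(\mathbb R^{d_1})^{\otimes2k}$ and $B\in(\mathbb R^{d_2})^{\otimes2k}$ be fixed by $O^{\otimes2k}$ for every orthogonal $O$ of the respective dimension. Then*
$$|\langle A,C^{\otimes2k}B\rangle|\le\theta_k|A||B|,\qquad\theta_k=\prod_{j=0}^{k-1}\min\{1,\alpha+2j/d\}.$$

The proof is in Appendix C.

**Theorem 2 (Hypercontractivity governed by CKA).** *Let $X,Y$ be the two views of any number $n$ of independent objects. Let $f,g$ be measurable and invariant with values in $[e^{-L},1]$, where $L>0$. Then*
$$\mathbb Ef(X)g(Y)\le2\|f\|_{1+\alpha_L}\|g\|_{1+\alpha_L},\qquad\alpha_L=\min\Big\{1,\ \alpha+10\sqrt{\tfrac{2L}{d-1}}\Big\}.$$

*Proof.* Let $H_j$ be the Hermite tensor of order $j$, and put $A_j=\mathbb E[fH_j]$ and $B_j=\mathbb E[gH_j]$. Then $\|f_j\|_2^2=|A_j|^2/j!$, and the Mehler expansion is
$$\mathbb Ef(X)g(Y)=\sum_j\frac1{j!}\langle A_j,(\mathrm{Id}_n\otimes C)^{\otimes j}B_j\rangle.$$
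Fixing the $j$ row indices of $A_j$ or $B_j$ leaves an invariant tensor. Proposition 1 and Cauchy–Schwarz over the row indices give
$$\mathbb Ef(X)g(Y)\le\sum_k\theta_k\|f_{2k}\|_2\|g_{2k}\|_2.\tag{2}$$

Put $\delta=\sqrt{2L/(d-1)}$. If $\alpha+10\delta\ge1$, the theorem follows from Cauchy–Schwarz. Otherwise $\delta<1/10$ and $r=\alpha+\delta\le1-\delta$. Let $k_0=\lceil\delta d/2\rceil$. For $k\le k_0$ we have $\theta_k\le r^k$. For larger $k$,
$$\theta_k\le r^{k_0}\le e^{-\delta^2d/2}\le e^{-L}.$$
Since $e^{2\pi\delta}-1\le9\delta$, we also have $e^{2\pi\delta}r\le\alpha_L$. Corollary 1 therefore bounds (2) by
$$\|f\|_{1+\alpha_L}\|g\|_{1+\alpha_L}+e^{-L}\|f\|_2\|g\|_2.$$
Finally, $\|f\|_2^2\le\|f\|_1\le e^L\|f\|_1^2$, and likewise for $g$. So the second term is at most the first. □

### 3.4 Stage III: From sets to kernels

Individual feature coordinates can have arbitrarily small means, so Theorem 2 cannot be applied to them one at a time. We combine them into random sets using exponential clocks, a device from consistent sampling (Moulton & Jiang, 2018).

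**Theorem 3 (Agreement bound).** *In the model of Section 3.1, let $\sigma=e^{-\ell}$ with $\ell\ge1$. For every pool size, every scheme with background at most $\sigma$ satisfies*
$$\overline{\mathcal A}\le13\,\ell\,\sigma^{\,\beta(\alpha)-49\sqrt{\ell/(d-1)}}.\tag{3}$$

*Proof.* We prove a slightly more general statement. Let $\phi_v(X,\omega)$ be any nonnegative feature vector of norm at most one, computed from a whole view-$v$ data matrix, and suppose
$$\mathbb E_\omega|\mathbb E_X\phi_v(X,\omega)|^2\le\sigma.\tag{4}$$
We show that $\mathbb E\langle\phi_1(XO_1),\phi_2(YO_2)\rangle$ obeys the bound in (3). For a scheme, stack the pool and the new object into one matrix. Then (4) follows from Jensen's inequality.

*Random sets.* Fix $\lambda\in[\sigma,1/\sigma]$. Put $s_1=\lambda\sigma^2$ and $s_2=\sigma^2/\lambda$, both in $[\sigma^3,\sigma]$. Draw independent rate-one exponentials $\xi_j$, shared by the views, and define
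$$S_v=\{X:\ \xi_j<s_v\phi_{vj}(X)^2\text{ for some }j\}.$$
Let $a_v$ be the Gaussian measure of $S_v$, which depends on $(\xi,\omega)$. A union bound gives $\mathbb Ea_v\le s_v$. For two matrices $X,X'$, separating equal and unequal witnessing indices gives
$$\Pr_\xi(X,X'\in S_v)\le s_v\langle\phi_v(X),\phi_v(X')\rangle+s_v^2.$$
Averaging over independent $X,X'$ and using (4) yields $\mathbb Ea_v^2\le2s_v\sigma$. Thus $\tilde a_v=a_v+\sigma^3$ satisfies $\mathbb E\tilde a_v\le2s_v$ and $\mathbb E\tilde a_v^2\le3s_v\sigma$. By Hölder's inequality,
$$\mathbb E\tilde a_v^{1+b}\le3s_v\sigma^b\qquad(0\le b\le1).\tag{5}$$

*Joint membership from above.* The function $f_v(X)=\max\{\sigma^3,\Pr_O(XO\in S_v)\}$ is invariant. It takes values in $[e^{-3\ell},1]$ and satisfies $\|f_v\|_p^p\le\tilde a_v$ for $p\ge1$. Take $b=\beta(\alpha_{3\ell})$, so that $2/(1+\alpha_{3\ell})=1+b$. Apply Theorem 2 conditionally on $(\xi,\omega)$, followed by Cauchy–Schwarz and (5):
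$$\Pr(XO_1\in S_1,\ YO_2\in S_2)\le2\,\mathbb E(\tilde a_1\tilde a_2)^{(1+b)/2}\le6\sigma^{2+b}.\tag{6}$$

*Joint membership from below.* Evaluate the features at $XO_1$ and $YO_2$, and put
$$M(\lambda)=\sum_j\min\{\lambda\phi_{1j}^2,\ \phi_{2j}^2/\lambda\}\le\min\{\lambda,1/\lambda\}.$$
Given the features, a common index witnesses both memberships with probability $1-e^{-\sigma^2M(\lambda)}\ge\sigma^2M(\lambda)/2$. Hence (6) gives $\mathbb EM(\lambda)\le12\sigma^b$.

*Integration.* For $p,q\ge0$, we have $\int_0^\infty\min\{\lambda p^2,q^2/\lambda\}\,d\lambda/\lambda=2pq$. Use the last bound on $[\sigma,1/\sigma]$ and $M(\lambda)\le\min\{\lambda,1/\lambda\}$ outside it:
$$\mathbb E\langle\phi_1,\phi_2\rangle=\frac12\int_0^\infty\mathbb EM(\lambda)\frac{d\lambda}\lambda\le12\ell\sigma^b+\sigma\le13\ell\sigma^b.$$
The function $\beta$ is $2$-Lipschitz on $[0,1]$, so $b\ge\beta(\alpha)-20\sqrt{6\ell/(d-1)}$. Since $20\sqrt6<49$, this proves (3). □

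### 3.5 Guarantees across the three stages

We now compare (3) with DiFuMVC. Each of its $R$ partitions samples $\psi$ distinct pool objects. In each view, a point activates its nearest reference, provided it is no farther from that reference than the closest other reference is. The $R$ binary blocks are concatenated and divided by $\sqrt R$. The method leaves the metrics open. We call the version that uses angles the *angular isolation scheme*.

**Theorem 4 (Optimality of angular isolation).** *For $2\le\psi\le m$, the angular isolation scheme has background at most $2/(\psi+1)$. If $\psi\to\infty$ and $\log\psi=o(d)$, then, uniformly in $C$, $m$, and $R$,*
$$\mathcal A(C)=\psi^{-\beta(\alpha)+o(1)}.$$
*Hence the supremum of $\overline{\mathcal A}$ over schemes with background at most $\sigma$ is $\sigma^{\beta(\alpha)+o(1)}$, whenever $\sigma\to0$ and $\log(1/\sigma)=o(d)$.*

For hard assignments, small agreement forces a large reference bank. An *$R$-partition scheme* concatenates $R$ binary blocks, each with at most one nonzero entry, and divides by $\sqrt R$. Given independent new objects $x,\tilde x$, it *ranks correctly* if
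$$\langle\Psi_1(x^{(1)}),\Psi_2(x^{(2)})\rangle>\langle\Psi_1(x^{(1)}),\Psi_2(\tilde x^{(2)})\rangle.$$
This is DiFuMVC's affinity ranking with two point-mass targets.

**Corollary 2 (Reference budget).** *Let $\psi\to\infty$ and $\log\psi=o(d)$.*

1. *An $R$-partition scheme with background at most $2/\psi$ that ranks correctly with probability bounded away from zero, for every orientation, has $R\ge\psi^{\beta-o(1)}$.*
2. *Fix $\epsilon>0$. If $\alpha$ is bounded away from zero, $R\ge\psi^{\beta+\epsilon}$, and $m/(R\psi)^2\to\infty$, then angular isolation ranks correctly with probability tending to one.*

The sufficient budget in Corollary 2 of Anonymous (2027) scales as the inverse squared margin. At margin $\psi^{-\beta}$, that is the square of the budget found here.

The bound also survives selection among many schemes using both views. The *realized agreement* $\widehat{\mathcal A}$ is the agreement conditional on the orientation, pool, and seed.

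**Corollary 3 (Limited calibration).** *Let $0<\epsilon\le1$, $H=10^{-4}\epsilon^2(d-1)$, and $1\le\log(1/\sigma)\le H$. For every scheme, under Haar orientation,*
$$\Pr\Big(\max_v|\mu_v|^2\le\sigma\ \text{ and }\ \widehat{\mathcal A}>\sigma^{\beta-\epsilon}\Big)\le13He^{-\epsilon H/4}.$$
*If both views receive $c$ bits of advice computed from the orientation, both pool views, and the seed, the bound holds with an extra factor $2^c$.*

Thus any fixed improvement of the exponent needs $\Omega(d)$ bits. Appendix D proves these three statements.

## 4 Examples

### 4.1 Known versus unknown orientation

**A shared subspace.** Let $d_1=d_2=d$ be even and $C=\operatorname{diag}(\mathrm{Id}_{d/2},0)$. Then $\alpha=1/2$. In the regime of Theorem 4, the optimal agreement at background $1/\psi$ is $\psi^{-1/3+o(1)}$. With known orientation, both views can split one shared coordinate into $\psi$ equally likely intervals and always agree.

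Here $O(d\log\psi)$ bits of advice suffice to describe that coordinate's unit direction in each view to accuracy $\psi^{-2}$. The two projections are then standard normal with correlation $1-O(\psi^{-4})$. Each interval endpoint separates them with probability $O(\psi^{-2})$, so the agreement is $1-O(1/\psi)$. The calibration bound is therefore tight up to a factor $\log\psi$ in this example.

**Isotropic noise.** For $C=\rho\,\mathrm{Id}$, the exponent is $(1-\rho^2)/(1+\rho^2)$. Compared with the classical exponent, losing the frame squares the correlation.

### 4.2 Removing the hypotheses

**Nonnegativity.** The signed features $m^{-1/2}(\operatorname{sign}\langle x^{(v)},z_j^{(v)}\rangle)_{j\le m}$ have norm one and $\mu_v=0$. By (7) below and the Gaussian arcsine formula, their agreement is $\frac2\pi\arcsin\alpha+o(1)$ as $d\to\infty$. So Theorem 3 fails for signed features.

**Dependence on $L$.** Fix $d$, take $n=1$ and $C=\rho\,\mathrm{Id}$ with $0<\rho<1$, and let $f=g=\max\{\mathbf 1_{|x|\ge T},e^{-T^2}\}$. As $T\to\infty$,
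$$\mathbb Efg\ge e^{-(1+o(1))T^2/(1+\rho)},\qquad\|f\|_p^2=e^{-(1+o(1))T^2/p}.$$
Hence no order $p<1+\rho$ works for all $L$ in Theorem 2.

## 5 Conclusion

Shared identities do not fully replace a shared frame. For isotropic Gaussian views and $\log(1/\sigma)=o(d)$, CKA determines the best agreement exponent of nonnegative norm-bounded features, and DiFuMVC with angular distance attains it. Larger pools and more elaborate per-view encoders can gain only a factor $\sigma^{-o(1)}$. The regime $\log(1/\sigma)\gtrsim d$ and the exact calibration cost remain open.

## References

Anonymous. DiFuMVC: Distribution fusion multi-view clustering. Submission to ICLR, 2027.

G. Bailly, R. E. Gaunt, F. Ouimet, D. Richards, and R. von Sachs. Stein's method for the Wishart distribution. arXiv:2606.04859, 2026.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

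K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

F. Barthe and D. Cordero-Erausquin. Invariances in variance estimates. *Proc. London Math. Soc.*, 106, 2013.

A. Bogdanov and E. Mossel. On extracting common random bits from correlated sources. *IEEE Trans. Inf. Theory*, 57, 2011.

S. Bubeck, J. Ding, R. Eldan, and M. Rácz. Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms*, 49, 2016.

C. Canonne, V. Guruswami, R. Meka, and M. Sudan. Communication with imperfectly shared randomness. *IEEE Trans. Inf. Theory*, 63, 2017.

R. Eldan, J. Lehec, and Y. Shenfeld. Stability of the logarithmic Sobolev inequality via the Föllmer process. *Ann. Inst. H. Poincaré Probab. Statist.*, 56, 2020.

M. Fathi, E. Indrei, and M. Ledoux. Quantitative logarithmic Sobolev inequalities and stability estimates. *Discrete Contin. Dyn. Syst.*, 36, 2016.

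W. Fulton and J. Harris. *Representation Theory: A First Course*. Springer, 1991.

L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 97, 1975.

A. T. James. Distributions of matrix variates and latent roots derived from normal samples. *Ann. Math. Statist.*, 35, 1964.

S. Kornblith, M. Norouzi, H. Lee, and G. Hinton. Similarity of neural network representations revisited. In *ICML*, 2019.

A. Korzeniowski and D. Stroock. An example in the theory of hypercontractive semigroups. *Proc. Amer. Math. Soc.*, 94, 1985.

*Matching Gaussian databases with unknown geometry: from database alignment to graph alignment.* arXiv:2612.35029, 2026.

L. Moschella et al. Relative representations enable zero-shot latent space communication. In *ICLR*, 2023.

R. Moulton and Y. Jiang. Maximally consistent sampling and the Jaccard index of probability distributions. In *ICDM*, 2018.

E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12, 1973.

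A. Norelli et al. ASIF: Coupled data turns unimodal models to multimodal without training. In *NeurIPS*, 2023.

O. T. Svendsen, N. H. Jakobsen, F. Mager, and H. Nassar. Improving relative representations with learned anchors and whitened inner products. arXiv:2605.30596, 2026.

K. M. Ting, Y. Zhu, and Z.-H. Zhou. Isolation kernel and its effect on SVM. In *KDD*, 2018.

## A Limitations

The results concern the kernel and the ranking test of Corollary 2. They do not bound the accuracy of the final clustering, which can aggregate many weak affinities. Finite mixtures with well-separated components are outside the model. Queries lie outside the pool, since otherwise both views could encode the row index. Attainment is proved only for angular distance, although the converse also covers Euclidean distance. The constants are not optimized, and the bounds are informative only in high dimension.

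## B Proof for Stage I

We prove Corollary 1. For $s>0$, the function $u_s=P_sf$ is regular and invariant. Gaussian integration by parts gives
$$\nabla\log u_s(X)=\frac{h}{\sqrt{e^{2s}-1}},\qquad h=\frac{\mathbb E\big[W f(e^{-s}X+\sqrt{1-e^{-2s}}\,W)\big]}{u_s(X)}.$$
Here $h$ is the mean of a law whose density relative to the Gaussian is at most $e^L$. Jensen's inequality gives
$$e^{|h|^2}\le e^L\,\mathbb Ee^{\langle h,W\rangle}=e^{L+|h|^2/2},$$
so $|h|\le\sqrt{2L}$. For $1\le q\le2$, Theorem 1 applied to $u_s^q$ now yields
$$c(s)\operatorname{Ent}(u_s^q)\le I(u_s^q),\qquad c(s)=\max\Big\{0,\ 4-\frac{4\delta}{\sqrt{e^{2s}-1}}\Big\}.$$

Choose $t$ with $e^{-4t}=r$, and set $q(s)=1+\exp(-\int_s^tc)$ for $0\le s\le t$. Then $1<q\le2$, $q(t)=2$, and $q'=c\,(q-1)$. Gross's differentiation formula gives
$$\frac d{ds}\log\|u_s\|_{q(s)}=\frac{q'\operatorname{Ent}(u_s^q)-(q-1)I(u_s^q)}{q^2\,\mathbb Eu_s^q}\le0.$$
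Since $u_s\to f$ in $L^2$ and these functions are uniformly bounded, $\|P_tf\|_2\le\|f\|_{q(0)}$. The identity $\int_0^\infty(e^{2s}-1)^{-1/2}ds=\pi/2$ implies $q(0)\le1+e^{2\pi\delta}r$. Finally, $\|P_tf\|_2^2=\sum_kr^k\|f_{2k}\|_2^2$. □

## C Proof for Stage II

We prove Proposition 1. The case $k=0$ is trivial. By invariance and the singular value decomposition, assume $C$ is rectangular diagonal and nonnegative. Let $\Lambda_v$ be the $d_v\times d_v$ diagonal matrix of its singular values, padded with zeros. Cauchy–Schwarz gives
$$|\langle A,C^{\otimes2k}B\rangle|^2\le\langle A,\Lambda_1^{\otimes2k}A\rangle\,\langle B,\Lambda_2^{\otimes2k}B\rangle.$$
Fix $v$, and write $D=d_v$ and $\Lambda=\Lambda_v$. Let $\Pi=\mathbb E\,O^{\otimes2k}$ be the orthogonal projection onto invariant tensors. We bound the eigenvalues of the symmetric operator $\Pi\Lambda^{\otimes2k}\Pi$. They are classical normalized zonal polynomials (James, 1964), but a direct argument is short.

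We use one consequence of Schur–Weyl theory (Fulton & Harris, 1991, Lectures 6 and 15). The space $(\mathbb R^D)^{\otimes2k}$ is spanned by vectors $g^{\otimes2k}\zeta$, where $g$ is a real $D\times D$ matrix and $\zeta$ is a highest-weight vector. This means that there are integers $\nu_a\ge0$, summing to $2k$, such that
$$b^{\otimes2k}\zeta=\Big(\prod_ab_{aa}^{\nu_a}\Big)\zeta\quad\text{for every upper triangular }b.$$

Factor $g=Qb$, with $Q$ orthogonal, $b$ upper triangular, and $0\le b_{aa}\le|ge_a|$. Then $\Pi g^{\otimes2k}\zeta=(\prod_ab_{aa}^{\nu_a})\Pi\zeta$. Thus the vectors $\Pi\zeta$ span the invariant tensors. Taking $g=\Lambda O$ and averaging over $O$ shows that each nonzero $\Pi\zeta$ is an eigenvector of $\Pi\Lambda^{\otimes2k}\Pi$. By Hölder's inequality, its eigenvalue is at most
$$\mathbb E\prod_a|\Lambda Oe_a|^{\nu_a}\le\mathbb E|\Lambda Oe_1|^{2k}=\frac{\mathbb E|\Lambda W|^{2k}}{\mathbb E|W|^{2k}},$$
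where $W$ is standard Gaussian in $\mathbb R^D$.

Integration by parts and $\Lambda^4\preceq\Lambda^2$ give
$$\mathbb E|\Lambda W|^{2j+2}\le(\operatorname{tr}\Lambda^2+2j)\,\mathbb E|\Lambda W|^{2j},$$
with equality when $\Lambda=\mathrm{Id}$. Combining the two views yields
$$|\langle A,C^{\otimes2k}B\rangle|\le|A||B|\prod_{j=0}^{k-1}\frac{\|C\|_F^2+2j}{\sqrt{(d_1+2j)(d_2+2j)}}.$$
Each factor is at most $\alpha+2j/d$. It is also at most one, because $\|C\|_F^2\le d$. □

## D Proofs of Attainment, Budget, and Calibration

### D.1 Proof of Theorem 4

Both $\mathbb E|\mu_v|^2$ and $\mathcal A$ are averages over partitions, so we may take $R=1$.

*Background.* The cell of a reference lies in the spherical cap that reaches its closest other reference. The mass of that cap is the minimum of $\psi-1$ independent uniform variables, with second moment $2/(\psi(\psi+1))$. Summing over the $\psi$ cells gives the claim.

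*Typical queries.* Put $\hat x_v=x^{(v)}/|x^{(v)}|$. The variable $(x^{(1)})^\top Cx^{(2)}$ has mean $\|C\|_F^2$ and variance $\|C\|_F^2+\operatorname{tr}((CC^\top)^2)\le2d$. Also $|x^{(v)}|^2/d_v\to1$ in probability. Therefore, uniformly in $C$,
$$\varrho(x):=\hat x_1^\top C\hat x_2=\alpha+o_{\Pr}(1).\tag{7}$$
Fix $0<\eta<1/2$ and condition on a query with $\varrho(x)\ge\alpha-\eta$.

*Unique covering.* Let $t=\sqrt{2\log(8\psi)}$. Call two vectors in view $v$ *close* if their cosine is at least $t/\sqrt{d_v}$. A uniform direction in $\mathbb R^D$ has cosine at least $\tau\in[0,1)$ with a fixed vector with probability at most $e^{-D\tau^2/2}$ (Ball, 1997). So a reference is close to a fixed vector with probability at most $1/(8\psi)$.

Let $E_j$ be the event that reference $z_j$ is close to $x$ in both views. Given $x$ and $z_j$, with probability at least $1/2$ no other reference is close to either of them in either view. If this happens together with $E_j$, then $z_j$ is nearest to $x$ and the radius gate passes in both views. The conditional agreement $p(x)$ thus satisfies
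$$p(x)\ge\tfrac\psi2\Pr(E_1\mid x).$$

*The joint tail.* Given $x$, the variables $G_v=\langle\hat x_v,z_1^{(v)}\rangle$ are standard normal with correlation $\varrho(x)$. Put $T=(1+\eta)t$. The event $E_1$ holds if $G_v\ge T$ and $|z_1^{(v)}|\le(1+\eta)\sqrt{d_v}$ for both $v$. The norm conditions fail with total probability at most $2e^{-\eta^2d/2}$.

The half-sum and half-difference of $G_1,G_2$ are independent. Requiring the first to exceed $T+1$ and the second to lie in $[-1,1]$ gives
$$\Pr(E_1\mid x)\ge\tfrac23\,\overline\Phi\Big((T+1)\sqrt{\tfrac2{1+\alpha-\eta}}\Big)-2e^{-\eta^2d/2},$$
where $\overline\Phi$ is the normal upper tail. Since $\log\psi=o(d)$, the last term is negligible. Hence
$$p(x)\ge\psi^{\,1-2(1+\eta)^2/(1+\alpha-\eta)-o(1)}=\psi^{-\beta-O(\eta)-o(1)}.\tag{8}$$
Average over $x$ using (7), and then let $\eta\downarrow0$. This proves $\mathcal A(C)\ge\psi^{-\beta-o(1)}$.

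The scheme uses only angles, so $\mathcal A(C)=\overline{\mathcal A}$, and Theorem 3 gives the matching upper bound. For the final claim, take $\psi=\lceil2/\sigma\rceil$ and apply Theorem 3 again. □

### D.2 Proof of Corollary 2

Every kernel value of an $R$-partition scheme is a nonnegative multiple of $1/R$. Correct ranking therefore requires the same-object value to be at least $1/R$. Under Haar orientation, Markov's inequality bounds this probability by $R\,\overline{\mathcal A}$. Theorem 3 gives part 1.

For part 2, the $R$ reference sets are disjoint with probability at least $1-(R\psi)^2/m$. Given disjoint index sets and $x$, the same-object kernel value times $R$ is binomial with parameters $R$ and $p(x)$. Fix $0<\epsilon'<\min\{\epsilon,\liminf(1-\beta)\}$. By (7) and (8), $p(x)\ge\psi^{-\beta-\epsilon'}$ with probability tending to one. Then $Rp(x)\to\infty$, so the same-object value is at least $\frac12\psi^{-\beta-\epsilon'}$ with probability tending to one.

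The competing value has mean $\mathbb E\langle\mu_1,\mu_2\rangle\le2/\psi$. By Markov's inequality, it is below that threshold with probability tending to one. □

### D.3 Proof of Corollary 3

Let $\ell=\log(1/\sigma)$ and $N=\lfloor H/\ell\rfloor$, so $H/2\le N\ell\le H$. Stack the pool with $N$ independent new objects $x_1,\dots,x_N$, and define
$$\phi_v=\mathbf 1\{|\mu_v|^2\le\sigma\}\bigotimes_{i=1}^N\Psi_v(x_i^{(v)}).$$
This feature depends only on view $v$ and the seed. It is nonnegative and has norm at most one. Its mean given that view's pool and the seed is $\mathbf 1\{|\mu_v|^2\le\sigma\}\mu_v^{\otimes N}$, so it satisfies (4) with $\sigma^N$ in place of $\sigma$.

Since $49\sqrt{N\ell/(d-1)}\le0.49\epsilon$, the general statement proved for Theorem 3 gives
$$\mathbb E\Big[\widehat{\mathcal A}^{\,N}\,\mathbf 1\{\max_v|\mu_v|^2\le\sigma\}\Big]\le13H\,\sigma^{N(\beta-0.49\epsilon)}.$$
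Markov's inequality bounds the stated probability by $13He^{-0.51\epsilon N\ell}\le13He^{-\epsilon H/4}$. Each fixed advice string defines a scheme, so a union bound over the $2^c$ strings proves the last claim. □
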